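# CONDITIONALLY SPECIFIED GRAPHICAL MODELS: A COMPLETE CLASSIFICATION BY GRAPH

Claude

*Autonomous unpublished manuscript*

We determine how the conditionally specified model of an undirected graph is placed among its Markov and factorization models. Heckerman, Meek and Richardson [8] characterize this model by connectivity of the support, and compare it with the others through examples on a few graphs. Their criterion is correct when the support is prescribed, but we show that it does not always ensure that a dependency network determines its distribution. It does so exactly when each component of the graph has a vertex whose neighbors cover the edges of that component. More generally, for every connected graph and for Gibbs updates of any size, we give a necessary and sufficient condition for each cell of the Venn diagram to be non-empty. We also show that deciding whether an explicitly listed distribution is determined by its dependency network is PSPACE-complete.

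*Keywords:* graphical model, Markov properties, dependency network, Gibbs sampler, structural zeros, fractional coloring

*Classification:* 60E05, 62H22, 68Q17

## 1. INTRODUCTION

Lauritzen [10, Ch. 3] attaches several families of distributions on finite state spaces to an undirected graph $\mathcal G$:

- $\mathcal M_L$ and $\mathcal M_G$: those with the local and the global Markov property,
- $\mathcal M_F$: those that factor over cliques, the strictly positive ones forming $\mathcal M^+$,
- $\mathcal M_E$: the limits of members of $\mathcal M^+$.

They are nested:
$$\mathcal M^+\subseteq\mathcal M_F\subseteq\mathcal M_E\subseteq\mathcal M_G\subseteq\mathcal M_L. \tag{1}$$

Heckerman et al. [8] add the family $\mathcal M_C$ of distributions determined by their own dependency network. Write $\mathcal M_H$ for the locally Markov distributions whose support is connected under changes of one coordinate. Theorem 2.7 of [8] states that $\mathcal M_C=\mathcal M_H$. The authors show that each cell of their Venn diagram is non-empty for *some* graph, propose a $k$-site extension, and ask for which graphs and distributions the families agree.

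Two definitions of $\mathcal M_C$ are presented in [8] as equivalent. The first requires uniqueness among all distributions consistent with the network. The second requires uniqueness given the full conditionals. If the latter are taken together with their domains, they fix the support, and the theorem is correct. We use the first definition, for which the theorem can fail.

In this paper we find exactly when it holds, and we determine the diagram for each graph, for the $k$-site families $\mathcal M_C^k\subseteq\mathcal M_H^k\subseteq\mathcal M_L^k$. Table 1 summarizes the main result, Theorem 3.5. Two vertex sets *touch* if they intersect or are joined by an edge. The conditions are:

- **(Cyc)** $\mathcal G$ is not chordal.
- **(Sep)** $\mathcal G$ has two connected sets of $k+1$ vertices that do not touch.
- **(U$_L$)** Deleting any non-empty set of at most $k$ vertices, together with its neighbors, leaves a component with more than $k$ vertices.
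- **(U$_G$), (U$_E$)** Two coloring conditions on the components so obtained, stated in Section 3.3.

| | in $\mathcal M_C^k$ | in $\mathcal M_H^k\setminus\mathcal M_C^k$ | outside $\mathcal M_H^k$ |
|---|---|---|---|
| $\mathcal M_F\setminus\mathcal M^+$ | always | never | always |
| $\mathcal M_E\setminus\mathcal M_F$ | (Cyc) | (U$_E$) | (Cyc) |
| $\mathcal M_G\setminus\mathcal M_E$ | (Cyc) | (U$_G$) | (Cyc) |
| $\mathcal M_L^k\setminus\mathcal M_G$ | (Sep) | (Sep) and (U$_L$) | (Sep) |

**Tab. 1.** Exact conditions for a cell to be non-empty, for a connected graph with more than $k$ vertices.

When connectivity of the support is ignored, the rows are known for $k=1$. Matúš [11] found the graphs with $\mathcal M_L=\mathcal M_G$, and the role of chordality is described by Lauritzen [10] and Geiger et al. [6]. Chandgotia [3] and Kahle and Sullivant [9] give conditions on the support that imply factorization. Frozen configurations are a familiar source of non-uniqueness for Gibbs measures (Brightwell and Winkler [1]). The difficulty here is that the competing distribution must use only local patterns that already occur in a connected support. Emerson [4] proves that compatibility of conditionals given by circuits is PSPACE-complete. Our Theorem 4.3 concerns uniqueness, with the joint distribution listed in full.

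## 2. NOTATION AND DEFINITIONS

In this section we define the $k$-site families and show how to move a distribution between the columns of Table 1.

Let $\mathcal G=(V,E)$. Each vertex $v$ has a finite state space $\mathcal X_v$. Unless stated otherwise, our families range over all such choices. For $A\subseteq V$, let $\mathrm{ne}(A)$ be the set of vertices outside $A$ with a neighbor in $A$, and let $\mathrm{cl}(A)=A\cup\mathrm{ne}(A)$. A distribution *charges* the points of its support.

A *separation* is a pair $(L,R)$ with $L\cup R=V$ and no edge between $L\setminus R$ and $R\setminus L$. A distribution *splits* along it if it has the form $f(x_L)g(x_R)$. Its support is then closed under *splicing*: if support points $x,x'$ agree on $L\cap R$, then $(x_L,x'_{R\setminus L})$ is a support point. For uniform distributions the converse holds.

The family $\mathcal M_G$ is defined by splitting along all separations. The $k$-order local family $\mathcal M_L^k$ of [8] is defined by splitting along those with $|L\setminus R|\le k$. We use (1), which shows that $\mathcal M_E$ is the closure of $\mathcal M_F$. We also use the fact that $\mathcal M_F=\mathcal M_G$ for chordal graphs [10, Prop. 3.19].

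A *graphical property* is membership in $\mathcal M_F$, membership in $\mathcal M_E$, or splitting along a given separation. Distributions with the same graphical properties have the same *type*. The *pairing* of $P$ and $P'$ is the law of $((X_v,X'_v))_{v\in V}$ for independent $X\sim P$ and $X'\sim P'$.

**Lemma 2.1.** (a) Let $\phi$ be a product of non-negative clique functions, and let $\pi_v:\mathcal Z_v\to\mathcal X_v$ be maps between finite sets. A distribution proportional to $\phi(z)P((\pi_vz_v)_{v\in V})$ has every graphical property of $P$.

(b) A pairing has a graphical property if and only if both members do.

*Proof.* Part (a) is clear for $\mathcal M_F$ and follows for $\mathcal M_E$ by taking limits. It holds for splitting because every clique lies in $L$ or in $R$. In (b), sufficiency follows by multiplying factors and taking limits. Necessity is (a) with $\pi_v(x_v)=(x_v,s_v)$, for a support point $s$ of the other member. □

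A *block* is a non-empty set of at most $k$ vertices. A *specification* gives, for each block $B$, a domain $\mathcal N_B\subseteq\mathcal X_{\mathrm{ne}(B)}$ and distributions $K_B(\cdot\mid\xi)$ on $\mathcal X_B$ for $\xi\in\mathcal N_B$. A distribution $Q$ is *consistent* with it if, whenever $Q(x)>0$,
$$x_{\mathrm{ne}(B)}\in\mathcal N_B\quad\text{and}\quad Q(\cdot\mid x_{V\setminus B})=K_B(\cdot\mid x_{\mathrm{ne}(B)})\qquad\text{for all blocks }B.$$
The *natural specification* of $P\in\mathcal M_L^k$ consists of the kernels $P(x_B\mid x_{\mathrm{ne}(B)})$, on the domains where $P(x_{\mathrm{ne}(B)})>0$. Consistency with this specification is called *consistency with $P$*.

We put $P\in\mathcal M_C^k$ if no other distribution is consistent with $P$. The *Hamming graph* joins support points that differ in at most $k$ coordinates, and $\mathcal M_H^k$ consists of the $P\in\mathcal M_L^k$ for which it is connected. For $k=1$ these notions are those of [8], and we omit the superscript.

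The following example shows that $\mathcal M_C\ne\mathcal M_H$ in general. It uses the standard winding invariant of 3-colorings [2].

**(E1)** Color the six-cycle properly with $\mathbb Z_3$, and write the differences around the cycle as $\pm1$. Let $P$ be uniform on the 60 colorings whose differences sum to zero in $\mathbb Z$.

The other six colorings have sum $\pm6$, and none of their vertices can be recolored. Each of the 60 lifts to integer heights. Repeatedly lowering a highest vertex by two leads to a coloring with two colors. These are linked to one another by recoloring a color class one vertex at a time. Thus $P$ is the uniform distribution $Q\in\mathcal M_F$ on all 66 colorings, conditioned on a Hamming component, and $P\in\mathcal M_H$. By symmetry, the colorings $010101$ and $012101$ show that under $P$ the neighbors of each vertex take all nine pairs of colors. Hence $P$ and $Q$ have identical natural specifications.

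Let $S$ be the support of $P\in\mathcal M_L^k$. A point $y$ is *locally possible* if, for every block $B$, it agrees on $\mathrm{cl}(B)$ with some point of $S$. A locally possible point outside $S$ is a *phantom* of $P$.

**Lemma 2.2.** Let $Q$ be consistent with $P\in\mathcal M_L^k$.

(a) Every point charged by $Q$ is locally possible.

(b) If $Q$ charges $y$, and $s\in S$ agrees with $y$ on $\mathrm{ne}(B)$ for a block $B$, then $Q$ charges $(s_B,y_{V\setminus B})$.

(c) $\mathcal M_C^k\subseteq\mathcal M_H^k$. If $P\in\mathcal M_H^k$ and $Q(S)=1$, then $Q=P$. Consequently every member of $\mathcal M_H^k\setminus\mathcal M_C^k$ has a phantom.

(d) If $y$ is locally possible and $B$ is a block, then some $s\in S$ agrees with $y$ outside those components of $\mathcal G-\mathrm{cl}(B)$ that have more than $k$ vertices.

*Proof.* Parts (a) and (b) follow directly from consistency. If $x,x'\in S$ agree off a block, then $Q(x)P(x')=Q(x')P(x)$. So $Q/P$ is constant on Hamming components. Moreover, $P$ conditioned on any component is consistent with $P$. This proves (c).

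For (d), start with $s\in S$ agreeing with $y$ on $\mathrm{cl}(B)$. A component $C$ with at most $k$ vertices is a block with $\mathrm{ne}(C)\subseteq\mathrm{cl}(B)$. Some point of $S$ agrees with $y$ on $\mathrm{cl}(C)$. So (b), applied with $Q=P$, lets us replace $s_C$ by $y_C$. □

In [8], supports are made connected by adding a vertex adjacent to all others. We need a construction that keeps the graph fixed. It imitates the collection and broadcast of information along a spanning tree in distributed computing [13].

Let $\mathcal G$ be connected, and fix a spanning tree with root $r$. A *schedule* is a vector of *phases* $h\in\{0,1,2,3\}^V$ such that:

- $h_r\ne3$;
- for every parent $p$ and child $c$, the pair $h_ph_c$ is one of $00,01,11,21,22,23,33$;
- every neighbor in $\mathcal G$ of a vertex in phase 3 has phase at least 2.

Let $A_v(0)=\{v\}$, let $A_v(1)$ consist of $v$ and its descendants, and let $A_v(2)=V$ and $A_v(3)=\emptyset$. Define
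$$\Phi(h,x)_v=(h_v,\,x_{A_v(h_v)}).$$
We say that $v$ *stores* the coordinates in $A_v(h_v)$. Let $\widehat P$ be the law of $\Phi(H,X)$, where $X\sim P$ and $H$ is an independent uniform schedule.

**Lemma 2.3.** If $\mathcal G$ is connected and $P\in\mathcal M_L^k$, then $\widehat P$ has the type of $P$ and lies in $\mathcal M_C^k$. It uses at most $3|S|+1$ states per vertex, and it has a phantom if $P$ does.

*Proof.* Under any schedule, the vertices storing a coordinate $u$ form a non-empty subtree. Indeed, if $h_r\le1$, they are $u$ and its ancestors in phase 1. If $h_r=2$, they are the vertices in phase 2, together with the path leading up to them from $u$ when $h_u=1$.

It follows that $\Phi$ is injective. Its image $\Omega$ is defined by the schedule rules and by agreement, across tree edges, of the values stored at both ends. So $1_\Omega$ is a product of vertex and edge functions, and
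$$\widehat P(z)\propto 1_\Omega(z)P(x),\qquad z=\Phi(h,x).$$

*Splitting.* Let $P$ split along $(L,R)$. It suffices to factor $\widehat P$ for each fixed $z_{L\cap R}$. If some vertex of $L\cap R$ has phase 3, then $h_r=2$ on $\Omega$, and $P(x)$ is a function of $z_r$.

Otherwise, walk up the tree from any $u\in L$ to the first vertex not in phase 3. This vertex is $u$ itself or has phase 2, so it stores $x_u$. It lies in $L$, since the preceding vertices avoid $L\cap R$. Thus $x_L$ is a function of $z_L$, and likewise $x_R$ is a function of $z_R$. In both cases we have the required factorization.

*Factorization.* Let $\psi=\psi(x_C)$ be a clique factor of $P$. Take a tree path $r=v_0,\dots,v_m\in C$. Put $e_i=1$ if $h_{v_i}\ge2$, and $e_i=0$ otherwise. The $e_i$ are non-increasing. With the conventions $0^0=1$ and $0^{-1}=0$,
$$\psi=\psi^{1-e_m}\,\psi^{e_0}\prod_{i=1}^m\psi^{\,e_i-e_{i-1}}.$$
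If $e_m=0$, no vertex of $C$ has phase 3, so the first factor is a function of $z_C$. If $e_0=1$, the root stores $x$. If $e_i\ne e_{i-1}$, then $v_{i-1}$ stores $x$. Hence on $\Omega$ every factor is a clique function of $z$, and $P\in\mathcal M_F$ implies $\widehat P\in\mathcal M_F$.

The map $P\mapsto\widehat P$ is linear, so it also preserves $\mathcal M_E$. Conversely, Lemma 2.1(a) with $\pi_v(x_v)=(0,x_v)$ recovers $P$ from $\widehat P$. The types are therefore equal.

*Connectivity.* For fixed $x$, any schedule can be reduced to zero one vertex at a time. Change 3 to 2 from the top down, then 2 to 1 from the bottom up, then 1 to 0 from the top down. In the schedule with $h_r=2$ and all other phases 3, changing $x$ changes only $z_r$. So $\widehat P\in\mathcal M_H^k$.

*Uniqueness.* Let $Q$ be consistent with $\widehat P$ and charge $z$. By Lemma 2.2(a), $z\in\Omega$, say $z=\Phi(h,x)$. If $h_r=0$, choose a vertex $v$ in phase 0 all of whose children have phase 1. Take a support point $\Phi(h',x')$ agreeing with $z$ on $\mathrm{cl}(v)$. Then $x'=x$ on $A_v(1)$, and raising $h'_v$ to 1 gives a schedule. By Lemma 2.2(b), $Q$ charges the point obtained from $\Phi(h,x)$ by raising $h_v$ to 1.

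Repeating this, we reach a charged point at which the root stores $x$. That point is locally possible, so $P(x)>0$. Thus $\widehat P(z)>0$, and $Q=\widehat P$ by Lemma 2.2(c).

The bound on states is immediate. If $y$ is a phantom of $P$, then $\Phi(0,y)$ is one of $\widehat P$. □

The next construction turns a phantom into a competing distribution.

**Lemma 2.4.** If $\mathcal G$ is connected and $P\in\mathcal M_H^k$ has a phantom $y$, then some member of $\mathcal M_H^k\setminus\mathcal M_C^k$ has the type of $P$.

*Proof.* Since a phantom exists, $|V|>k$. Give $v$ the states $(x_v,a_v)$, where $a_v$ is a set of paths in $\mathcal G$ starting at $v$. Paths have no repeated vertices and may consist of one vertex. Call $v$ *active* if $a_v\ne\emptyset$. Impose these constraints:

(i) if $v$ is inactive, then $x_v=y_v$;

(ii) if $v$ is active, the paths in $a_v$ together visit more than $k$ vertices;

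(iii) if $(v,u,\dots)\in a_v$, then its tail $(u,\dots)$ is in $a_u$.

Let $P'(x,a)$ be proportional to $P(x)$ where they hold, and zero elsewhere. By (iii), all listed paths lie in the active set. By (ii), each component of that set therefore has more than $k$ vertices.

Conversely, suppose all components of $W\subseteq V$ have more than $k$ vertices. Let $a^W$ list all paths within $W$. It satisfies (ii) and (iii) and has active set $W$. Conditioning $P'$ on $a=a^V$ gives $P$, so the types agree by Lemma 2.1(a).

At a support point we have $x\ne y$, so the active set $W$ is non-empty. Adding paths in order of length changes $a$ to $a^W$ by single-site moves. If $W\ne V$, take $v\notin W$ with a neighbor $u\in W$, and activate $v$ by prefixing it to the paths of $a_u$. Continuing, we reach $a^V$. Hence $P'\in\mathcal M_H^k$.

Now let $B$ be a block. Take $s$ from Lemma 2.2(d), and let $W$ be the union of the large components mentioned there. The support point $(s,a^W)$ agrees on $\mathrm{cl}(B)$ with the entirely inactive point $(y,\emptyset)$. When $\mathrm{ne}(B)$ is inactive, so is $B$, because an active component cannot fit inside $B$. By (i), the corresponding kernel is the point mass at $(y_B,\emptyset)$. So the point mass at $(y,\emptyset)$ is consistent with $P'$, and it differs from $P'$. □

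Together these give a description of the three columns:

**Theorem 2.5.** Let $\mathcal G$ be connected with $|V|>k$. Every type occurring in $\mathcal M_L^k$ occurs both in $\mathcal M_C^k$ and outside $\mathcal M_H^k$. It occurs in $\mathcal M_H^k\setminus\mathcal M_C^k$ if and only if some distribution of that type has a phantom.

*Proof.* Lemma 2.3 handles $\mathcal M_C^k$. The uniform distribution on the two constant binary vectors factors. Pairing with it preserves the type and disconnects the Hamming graph. In the last assertion, necessity is Lemma 2.2(c). For sufficiency, apply Lemma 2.3 and then Lemma 2.4. □

## 3. RELATING THE MODELS ON A GIVEN GRAPH

It remains to decide which rows are non-empty and which contain a distribution with a phantom. Sections 3.1 and 3.2 adapt known results [6, 10, 11], using examples with very small supports.

### 3.1. $\mathcal M_L^k\setminus\mathcal M_G\ne\emptyset$

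**Lemma 3.1.** This set is non-empty if and only if (Sep) holds.

*Proof.* Let $A,A'$ be as in (Sep), and consider:

**(E2)** The uniform distribution on the binary vectors $0$, $1_A$ and $1_{A'}$.

If a block $B$ meets $A$, then $\mathrm{ne}(B)$ also meets $A$, and similarly for $A'$. So $X_{\mathrm{ne}(B)}$ determines $X_B$, and (E2) is in $\mathcal M_L^k$. It is not in $\mathcal M_G$, since splicing along $(\mathrm{cl}(A),V\setminus A)$ produces $1_{A\cup A'}$.

If (Sep) fails, then one side of any separation, say $L\setminus R$, has only components $C$ with at most $k$ vertices. For $P\in\mathcal M_L^k$ the chain rule gives $P(x)=P(x_R)\prod_CP(x_C\mid x_{\mathrm{ne}(C)})$, with undefined terms read as zero. So $P$ splits. □

### 3.2. $\mathcal M_E\setminus\mathcal M_F\ne\emptyset$ and $\mathcal M_G\setminus\mathcal M_E\ne\emptyset$

We recall two properties of supports from Geiger et al. [6].

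**Lemma 3.2.** (a) If $P\in\mathcal M_F$ and $y$ agrees on each clique with some support point, then $P(y)>0$.

(b) Let $\mu$ and $\nu$ have the same clique marginals. If $P\in\mathcal M_E$ charges every support point of $\mu$, then it charges every support point of $\nu$.

*Proof.* In (a), every factor is positive at $y$. In (b), take $P_n\in\mathcal M^+$ converging to $P$. Then $\mathbb E_\nu\log P_n=\mathbb E_\mu\log P_n$ is bounded below. Since $\log P_n\le0$, so is $\log P_n(y)$ whenever $\nu(y)>0$. □

**Lemma 3.3.** Each of the two sets in the heading is non-empty if and only if (Cyc) holds.

*Proof.* Both are empty for chordal graphs. Otherwise, divide a chordless cycle of length at least four into three non-empty arcs. Any two arcs touch, and no clique meets all three. Encode $t\in\{0,1\}^3$ by writing $t_i$ on arc $i$ and zero off the cycle. Consider:

**(E3)** The uniform distribution on the codes of $100,010,001$.

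**(E4)** The uniform distribution on the codes of $000,011,101,110$.

The distributions on codes proportional to $\exp(-\lambda(t_1+t_2+t_3-1)^2)$ factor, and they tend to (E3) as $\lambda\to\infty$. Lemma 3.2(a) with $y=0$ shows that (E3) does not factor.

For any separation, the arcs missing $L\cap R$ lie together on one side, say in $L\setminus R$. On codes, $X_{L\cap R}$ then determines $X_R$. So (E4) is in $\mathcal M_G$. It has the same clique marginals as the uniform distribution on the other four codes, so it is not in $\mathcal M_E$ by Lemma 3.2(b). □

### 3.3. $\mathcal M_H^k\setminus\mathcal M_C^k\ne\emptyset$

A *piece* is a pair $(B,C)$, where $B$ is a block and $C$ is a component of $\mathcal G-\mathrm{cl}(B)$. Its vertices are those of $C$. Let $\Gamma$ be the graph on the pieces in which distinct pieces are adjacent when their vertex sets touch.

The pieces with first entry $B$ form a stable (independent) set $I_B$ of $\Gamma$, possibly empty. If there are $b$ blocks, the sets $I_B$ color $\Gamma$ with $b$ colors.

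Given stable sets $I,J$ and a component $D$ of the subgraph induced on $I\triangle J$, the stable set $I\triangle D$ is the result of a *Kempe exchange*. The remaining conditions are:

- **(U$_G$)** The smallest family that contains all the $I_B$ and is closed under Kempe exchanges does not contain $\emptyset$.
- **(U$_E$)** The fractional chromatic number $\chi_f(\Gamma)$ equals $b$.

Here $\chi_f$ is the least total weight of a fractional cover of the pieces by stable sets. By linear programming duality, it is also the greatest total of weights $w\ge0$ on pieces such that $w(I)\le1$ for all stable $I$.

**Lemma 3.4.** No member of $\mathcal M_F$ has a phantom. The families $\mathcal M_L^k$, $\mathcal M_G$ and $\mathcal M_E$ contain a distribution with a phantom if and only if (U$_L$), (U$_G$) and (U$_E$) hold, respectively.

*Proof.* Every clique lies in some $\mathrm{cl}(v)$, so the first statement follows from Lemma 3.2(a).

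Give $v$ the state 0 and one state for each piece containing $v$. Encode a stable set $I$ by $x^I$, where $x^I_v$ is the piece of $I$ containing $v$, or 0 if there is none. These codes are defined by edge constraints: if $x_u=(B,C)$, then the neighbors of $u$ in $C$ have the same state and its other neighbors have state 0. So the indicator $\phi$ of the codes factors.

Call a distribution on codes *special* if it charges every $I_B$ but not $\emptyset$. A special member of $\mathcal M_L^k$ has the phantom $0$, because $x^{I_B}$ vanishes on $\mathrm{cl}(B)$.

Conversely, let $P$ have a phantom $y$, and choose support points $s^B$ agreeing with $y$ on $\mathrm{cl}(B)$. Put $\pi_v(0)=y_v$ and $\pi_v(B,C)=s^B_v$. Then $\pi(x^{I_B})=s^B$ and $\pi(0)=y$. By Lemma 2.1(a), normalizing $\phi(x)P(\pi x)$ gives a special distribution with every graphical property of $P$. So a family contains a distribution with a phantom exactly when it contains a special one.

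*The family $\mathcal M_L^k$.* If (U$_L$) fails, Lemma 2.2(d) excludes phantoms. If it holds, take the uniform distribution on stable sets containing a piece with more than $k$ vertices. This is special. When $|L\setminus R|\le k$, such a piece must meet $R$, so its presence can be read from $x_R$. The distribution therefore splits.

*The family $\mathcal M_G$.* It suffices to show that a family of codes is closed under all splicings if and only if it is closed under Kempe exchanges. The claim then follows by taking supports in one direction and a uniform distribution in the other.

Given $I,J,D$ as above, let $W$ be the union of the pieces in $D$. No piece of $(I\cup J)\setminus D$ touches $W$. For pieces in $I\cap J$ this follows from stability, and for the others from $D$ being a component. So $x^I$ and $x^J$ vanish on $\mathrm{ne}(W)$, and splicing $x^J$ with $x^I$ along $(\mathrm{cl}(W),V\setminus W)$ gives $x^{I\triangle D}$.

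Conversely, let $x^I$ and $x^J$ agree on $L\cap R$. Each piece of $I\triangle J$ avoids $L\cap R$ and, being connected, lies on one side. Pieces on opposite sides do not touch. Those in $R\setminus L$ thus form a union of components of $I\triangle J$. Exchanging these components successively, always against $J$, gives the splice.

*The family $\mathcal M_E$.* If $\chi_f(\Gamma)=b$, optimal dual weights satisfy $w(I_B)=1$ for every $B$. The distributions on codes proportional to $e^{\lambda w(I)}$ factor, since the weight of each piece can be assigned to one of its vertices. Their limit is uniform on $\{I:w(I)=1\}$, and is special.

Suppose instead that $\chi_f(\Gamma)<b$. By removing surplus pieces from stable sets, choose a fractional cover of weight less than $b$ that covers each piece exactly once. Divide it by $b$ and put the remaining mass on $\emptyset$. This gives a distribution $\nu$ that charges $\emptyset$ and includes each piece with probability $1/b$.

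The law $\mu$ of $I_B$, for a uniform block $B$, also includes each piece with probability $1/b$. A clique of $\mathcal G$ meets at most one piece of a stable set, so these probabilities determine the clique marginals. By Lemma 3.2(b), no member of $\mathcal M_E$ is special. □

### 3.4. The complete diagram

**Theorem 3.5.** Let $k\ge1$, and let $\mathcal G$ be connected with more than $k$ vertices. Each cell of Table 1 is non-empty if and only if the condition shown in it holds. The first and third columns remain valid for any fixed state spaces with at least 13 states per vertex.

*Proof.* In the first row, the outer cells contain a point mass and the uniform distribution on two constant vectors. The other outer cells follow from Theorem 2.5 and Lemmas 3.1 and 3.3. Examples (E2)–(E4) are binary with at most four support points, so these constructions use at most 13 states. Adding or deleting unused states changes neither the type nor the column, by Lemmas 2.1(a) and 2.2(a).

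By Theorem 2.5, a middle cell is non-empty exactly when its row contains a distribution with a phantom. Lemmas 3.1 and 3.4 give necessity. For sufficiency, take the distribution supplied by Lemma 3.4, which does not factor.

- Under (U$_E$), it already lies in the second row.
- Under (U$_G$), it lies in $\mathcal M_G\setminus\mathcal M_F$, so (Cyc) holds. Pair it with (E4).
- Under (U$_L$) and (Sep), pair it with (E2).

By Lemma 2.1(b) the pairings lie in the required rows. They have phantoms, obtained by pairing a phantom with a support point. □

If $|V|\le k$, then $V$ is a block and $\mathcal M_C^k=\mathcal M_L^k=\mathcal M_G$. For disconnected graphs we have the following reduction.

**Proposition 3.6.** Suppose that $V$ is partitioned into $V_1,V_2$ with no edge between them. Then $P\in\mathcal M_H^k$ if and only if $P$ is a product $P_1P_2$ of members of $\mathcal M_H^k$ for the two induced subgraphs. The same holds for $\mathcal M_C^k$.

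*Proof.* If $P\in\mathcal M_H^k$, its marginals $P_i$ inherit its kernels and have connected Hamming graphs. Each $P(\cdot\mid x_{V_2})$ is consistent with $P_1$ and is supported within the support of $P_1$. By Lemma 2.2(c) it equals $P_1$. The converse is immediate.

If $Q$ is consistent with $P_1P_2$, its marginals are consistent with the $P_i$. When both $P_i$ are in $\mathcal M_C^k$, this confines $Q$ to the support of $P$, so $Q=P$. Conversely, if $Q_1\ne P_1$ is consistent with $P_1$, then $Q_1P_2$ is consistent with $P$. □

We can now answer, for classes of graphs, the closing question of [8]. A graph is *split* if its vertices divide into a clique and a stable set. Equivalently, it is chordal and has no induced pair of disjoint edges [5].

**Corollary 3.7.** Let $k=1$ and let $\mathcal G$ be arbitrary.

(a) $\mathcal M_C=\mathcal M_H$ if and only if each component has a vertex whose neighbors meet every edge of that component.

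(b) $\mathcal M_C\subseteq\mathcal M_G$ if and only if no component has an induced pair of disjoint edges. Moreover, $\mathcal M_C=\mathcal M_H\cap\mathcal M_G$ if and only if this condition and that of (a) both hold.

(c) Each of $\mathcal M_C\subseteq\mathcal M_E$, $\mathcal M_C\subseteq\mathcal M_F$, $\mathcal M_C=\mathcal M_H\cap\mathcal M_E$ and $\mathcal M_C=\mathcal M_H\cap\mathcal M_F$ holds if and only if every component is split.

(d) $\mathcal M_C$ equals one of $\mathcal M_L,\mathcal M_G,\mathcal M_E,\mathcal M_F$ if and only if $\mathcal G$ has no edges.

*Proof.* A product over components lies in $\mathcal M_F$, $\mathcal M_E$ or $\mathcal M_G$ exactly when its factors do. By Proposition 3.6, parts (a)–(c) reduce to connected graphs, and a single vertex is trivial.

The condition in (a) is the negation of (U$_L$), so Theorem 2.5 and Lemma 3.4 apply. The inclusions in (b) and (c) are read from Table 1. For the equalities, note that the condition in (b) gives $\mathcal M_H\subseteq\mathcal M_G$. That in (c) gives $\mathcal M_H\subseteq\mathcal M_F$, and hence $\mathcal M_H=\mathcal M_C$.

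For (d), an edge $uv$ yields the uniform distribution on $\{0,1_{\{u,v\}}\}$, which lies in $\mathcal M_F\setminus\mathcal M_C$ as in [8, §3.5]. Without edges, all five families consist of the product distributions. □

### 3.5. Examples of graphs

Lemma 3.4 shows that (U$_E$) implies (U$_G$), which implies (U$_L$).

Condition (U$_E$) holds whenever one piece can be chosen for each block so that the chosen pieces touch pairwise, as in the brambles of Seymour and Thomas [14]. This is so for the five-cycle with $k=1$. It is also so for the $m\times m$ grid with $m>5k$: each $\mathrm{cl}(B)$ misses a row and a column, and we choose the piece containing them. On such grids, all eleven possible cells are non-empty.

Both implications are strict for $k=1$. The path on six vertices satisfies (U$_L$). It is chordal, so it fails (U$_G$).

For the other implication, let $H$ have vertices $(i,a)\in\{1,\dots,4\}\times\{1,2,3\}$, adjacent when both coordinates differ. Take its Cartesian product with the five-cycle, with five-cycles $C_{i,a}$ as fibers. Add mutually adjacent vertices $v_1,\dots,v_4$, and join $v_i$ to every vertex of $C_{j,a}$ for all $j\ne i$ and all $a$.

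The pieces of $v_i$ are the three fibers $C_{i,a}$. Each of the other 60 vertices has a single piece, which has 52 vertices and meets every fiber. So $\Gamma$ is the join of $H$ with a 60-clique. Any two sets $I_B$ induce a connected subgraph, so exchanges yield nothing new and (U$_G$) holds. However, $\chi_f(\Gamma)\le63<64=b$.

## 4. DECIDING MEMBERSHIP IN $\mathcal M_C$

We now take $k=1$. Connectivity of a listed support can be tested in polynomial time. We show that no correct criterion for $\mathcal M_C$ can be, unless P = PSPACE. The first step combines the clock of Gopalan et al. [7] with a variant of the encoding of Wrochna [15].

**Lemma 4.1.** It is PSPACE-hard to decide whether a specification on a cycle, given by rational tables, admits a consistent distribution.

*Proof.* Fix a deterministic polynomial-space decider for a PSPACE-complete language. Given an input $w$, build a deterministic machine $T$ with polynomially many cells and control states, with $w$ held in its control. It works in rounds whose steps are counted by the control, so from any configuration it either halts or begins a fresh round.

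In each round, $T$ checks whether its tape holds a configuration of the decider and a binary counter. If the configuration is accepting, $T$ halts. If the tape is ill-formed, the configuration is rejecting, or the counter is full, it writes the initial configuration on $w$ with counter zero. Otherwise it simulates one step and increases the counter, which is long enough for the computation on $w$. Thus $T$ halts from *every* configuration if and only if $w$ is accepted.

Write configurations of $T$ as words $c_1\dots c_{n+1}$, with $n\ge5$ and fixed end letters that the head never visits. One letter carries the control state, and the others are tagged as left or right of it. Being a configuration is then a condition on consecutive pairs. We arrange that the head moves at each step. An instruction $\iota$ at position $v$ replaces $(c_v,c_{v+1})=(a,b)$ by $(a',b')$.

Vertex $v$ of the $n$-cycle has the following states, each of which *shows* one symbol to the left and one to the right:

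- a legal pair $(a,b)$, showing $a$ and $b$;
- for an instruction $\iota$ at $v$, a state $\iota^-$ showing $a,b$ and a state $\iota^+$ showing $a',b'$;
- *guards* $(e,\iota)$ for $\iota$ at $v+1$ and $e$ tagged left, and $(\iota,e)$ for $\iota$ at $v-1$ and $e$ tagged right, showing their entries.

On each edge $(v,v+1)$ with $v<n$, require that both ends show the same letter, or that one shows $\iota$ and the other is in state $\iota^\pm$. The edge $(n,1)$ is unconstrained. Let $\Theta$ be the set of solutions. The letters shown by a solution spell a configuration of $T$.

Any solution can be changed, one site at a time, to the one spelling the same word with pairs only. First replace the guards, then the states $\iota^\pm$. A single-site move changes the word only if it switches between $\iota^-$ and $\iota^+$, which is a step of $T$ or its reverse. Every step can be realized by entering $\iota^-$, placing both guards, and switching. So the Hamming components of $\Theta$ correspond to the components of the transition graph of $T$. By determinism, a component contains a halting configuration exactly when $T$ halts from all its members.

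Call a state *bad* if it shows a halting letter. Let $K_v$ be uniform on the states compatible with the two neighbors. Let $\mathcal N_v$ consist of the neighbor pairs that admit such a state and contain no bad state. The support of a consistent distribution is a union of components of $\Theta$ without bad states. Conversely, the uniform distribution on such a component is consistent. So a consistent distribution exists if and only if $w$ is rejected. Since PSPACE is closed under complement, the lemma follows. □

**Lemma 4.2.** From a specification $K$ on a cycle of length $n\ge5$, given by rational tables, one can list in polynomial time a distribution $P^*\in\mathcal M_H$ that lies in $\mathcal M_C$ if and only if no distribution is consistent with $K$.

*Proof.* If all domains are empty, take a point mass. Otherwise, introduce a *new* symbol $\tau=(v,a,c)$ for each $v$ and $(a,c)\in\mathcal N_v$. Choose $\tau$ uniformly, put $X_{v-1}=a$ and $X_{v+1}=c$, draw $X_v$ from $K_v(\cdot\mid a,c)$, and write $\tau$ at all other vertices. Call this law $P$.

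If a neighbor of $u$ holds a new symbol, that symbol determines $X_u$. If neither does, then $\tau=(u,X_{u-1},X_{u+1})$, which determines all coordinates other than $X_u$. So $P\in\mathcal M_L$.

Form $\widehat P$ using a spanning path rooted at one end. There are at most $3n$ schedules. Call $u$ a *seed* if it has phase 0 and holds a symbol $(u-2,a,c)$. Adjoin bits $\beta_u$ subject to
$$h_u\ne0\ \Rightarrow\ \beta_u=1,\qquad \beta_u=1\ \Rightarrow\ (\beta_{u-1}=1\text{ or }u\text{ is a seed}).$$
Let $P^*(z,\beta)$ be proportional to $\widehat P(z)$ under these constraints. By Lemmas 2.1 and 2.3, $P^*\in\mathcal M_L$.

A support point has at most one seed, and exactly one if $h=0$. Each $z$ therefore admits at most $n+1$ bit vectors, and $P^*$ can be listed in polynomial time. From any support point the bits can be switched on successively, starting at the seed if $\beta=0$. With all bits on we have a copy of the support of $\widehat P$. So $P^*\in\mathcal M_H$.

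Call a state *quiet* if it has phase 0, bit 0 and an old symbol, and call a point quiet if all its states are. No support point is quiet. Two quiet neighbors $a,c$ of $u$ occur in the support exactly when $(a,c)\in\mathcal N_u$. In that case $u$ is not a seed, so it is quiet, and its kernel is $K_u$. Thus a distribution on quiet points is consistent with $P^*$ exactly when it is consistent with $K$. This proves one direction.

Now let $Q$ be consistent with $P^*$ and charge a non-quiet point $(z,\beta)$. By Lemma 2.2(a), this point satisfies all the vertex and edge constraints. If $\beta=0$, then $h=0$ and some vertex $u$ holds a new symbol $(v,a,c)$. Unless $u=v+2$, local possibility forces $u-1$ to hold it too. So there is a seed.

Whether or not $\beta=0$, Lemma 2.2(b) now lets us switch on all bits within the support of $Q$. With all bits on, the uniqueness argument of Lemma 2.3 applies unchanged and gives $\widehat P(z)>0$. Hence $P^*(z,\beta)>0$.

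So if $Q\ne P^*$, Lemma 2.2(c) shows that $Q$ charges a quiet point. Updates preserve quietness, so $Q$ conditioned on the quiet points is consistent with $K$. □

**Theorem 4.3.** Given a graph and a list of support points with rational probabilities, deciding membership in $\mathcal M_C$ is PSPACE-complete. This remains true for distributions in $\mathcal M_H$ on cycles.

*Proof.* Hardness follows from Lemmas 4.1 and 4.2. For the upper bound we argue as in Emerson [4]. First test membership in $\mathcal M_H$. It remains to decide, for each $y\notin S$, whether some consistent distribution charges $y$.

Let $D$ be the set of points reachable from $y$ by updates of positive probability. Such a distribution exists if and only if:

- all the $K_v(x_v\mid x_{\mathrm{ne}(v)})$ are defined and positive on $D$; and
- the ratios $K_v(x'_v\mid x_{\mathrm{ne}(v)})/K_v(x_v\mid x_{\mathrm{ne}(v)})$ multiply to one around every cycle of updates in $D$.

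Necessity is clear. For sufficiency, multiply the ratios along paths from $y$ and normalize.

A violation can be found by nondeterministic walks of at most exponential length. It suffices to store the endpoints, a step count, and the exponent of one guessed prime in the product. This takes polynomial space. The result follows from Savitch's theorem that NPSPACE = PSPACE [12]. □

## 5. SUMMARY AND DISCUSSION

Table 1 replaces the examples of [8] by an exact condition on the graph for each cell and each block size. Connectivity of the support ensures uniqueness for distributions that factor. For limits of such distributions it can fail, already on the five-cycle. In general, uniqueness is PSPACE-complete to decide.

Two questions remain open. First, the outer columns are settled for fixed state spaces with at least 13 states, but our constructions for the middle column use state spaces that grow with the graph. We have not determined the table for binary variables. Second, (U$_L$) can be checked in polynomial time for fixed $k$. Conditions (U$_G$) and (U$_E$) are finite tests on the graph, but we do not know their complexity.
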